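# Two-Point Methods Find Flat Minima in $\epsilon^{-2}$ Steps, in $\epsilon^{-3}$ Steps, or Never

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang et al. (2025) showed that the Gaussian two-point method approximately minimizes the trace of the Hessian over the minimizers of a smooth convex function. We determine how far their rate can be improved and to which search directions it extends. For every direction law with identity covariance and finite eighth moment, the worst-case number of iterations is $\Theta(\epsilon^{-2})$ if the law is rotation invariant, $\Theta(\epsilon^{-3})$ if it is not but its fourth moments are, and infinite otherwise. In the last case the method can leave the flattest minimizer for a sharpest one. The smallest attainable trace error is then $\Theta(\sqrt d)$ for Rademacher directions and $\Theta(d)$ for coordinate directions. For Gaussian directions, loss error $\epsilon_1$ and trace error $\epsilon_2$ take $\Theta(d^3/\epsilon_2^2+d^2/(\epsilon_1\epsilon_2))$ iterations. This lower bound covers every smoothing schedule and every stepsize schedule of order $1/d$. The known $O(d^4/\epsilon^2)$ bound is therefore tight as stated, and it improves by exactly a factor of $d$ when the loss tolerance is relaxed.

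## 1 Introduction

Zeroth-order methods are used when gradients are unavailable or too costly, as in memory-limited fine-tuning of language models [13]. To minimize $f:\mathbb R^d\to\mathbb R$, the most common one (Algorithm 1) draws a direction $u$ from a law $\mu$ with $\mathbb E[uu^\top]=I_d$ and steps against
$$
g(x,u)=\frac{f(x+\lambda u)-f(x-\lambda u)}{2\lambda}\,u. \tag{1}
$$
Gaussian, spherical, Rademacher and coordinate directions all give the same order of convergence for the loss [12], so they are often treated as interchangeable.

Zhang et al. [21] asked which minimizer the method selects. For Gaussian $u$, the mean of (1) is approximately the gradient of $f+\frac{\lambda^2}{2}\operatorname{tr}\nabla^2f$. For convex $f$ with three Lipschitz derivatives, they proved that $O(d^4/\epsilon^2)$ iterations give loss error $O(\epsilon/d^2)$ and a Hessian trace at most $\epsilon$ above that of the flattest minimizer. They noted that the argument extends to spherical directions, and they gave no lower bound.

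This leaves open whether the slow rate is real, and whether the preference for flat minima depends on the choice of directions. We answer both questions.

- **A trichotomy** (Theorem 1). The rate $\epsilon^{-2}$ holds exactly for rotation-invariant laws. Every other law needs $\Theta(\epsilon^{-3})$ iterations or fails altogether, and its fourth moments decide which. Matching finitely many Gaussian moments never ensures the Gaussian rate.
- **The size of the failure** (Theorem 2). One fourth-moment quantity determines the best attainable trace error. Whenever this quantity is nonzero, there is a convex function on which the method moves from the flattest minimizer to a sharpest one.
- **The exact Gaussian rate** (Theorem 3). We give matching bounds in the dimension and both tolerances. Time-varying parameters do not help.

**Notation.** We write $\Delta f=\operatorname{tr}\nabla^2f$ and $u_v=v^\top u$. For a symmetric $k$-tensor $M$, let $\|M\|=\max_{\|z\|\le1}|M[z]^k|$. By Banach's theorem [2], this equals its norm as a multilinear form. For $k=3$, the vector $\operatorname{tr}M$ has entries $\sum_iM_{iij}$. The letters $c,C$ denote positive absolute constants that may change between lines. A subscript $\mu$ allows dependence on $\mu$, and hence on $d$.

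### 1.1 Related Works

**Flat Minima.** The closest work is [21], whose algorithm, smoothness assumptions and notion of flatness we adopt. Ahn et al. [1] gave upper bounds for a local notion of flatness using perturbed gradients. Bruno and Lim [3] studied curvature regularization in Gaussian zeroth-order Langevin dynamics. Song et al. [19] analyzed a different mechanism, the edge of stability, and observed that the fourth moments of $\mu$ affect the stability threshold. We know of no published lower bound for the problem of [21].

**Choice of Directions.** Rademacher directions go back to the SPSA method of Spall [20], where the $O(\lambda^2)$ bias caused by third derivatives already appears. Later work compares laws by the error of the gradient estimate [9, 12], or uses low-rank directions [4]. Dbouk et al. [5] found little effect of the law on fine-tuning trajectories. We study the part of the bias that is tangent to the set of minimizers, which the loss does not reveal.

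**Complexity and Techniques.** Recent oracle lower bounds for exact function values [6, 10, 11] concern the loss alone. Trade-offs between two errors also occur in upper bounds for iteratively regularized bilevel optimization [16, 18]. We use the smoothing identities of [8, 15]. Bounding the variance of (1) by concentration is an idea of Shamir [17], and [7] also uses the Gaussian Poincaré inequality for this estimator.

> **Algorithm 1** Two-Point Method with Direction Law $\mu$
>
> **Input:** $x_0\in\mathbb R^d$, horizon $T$, stepsize $\eta>0$, smoothing parameter $\lambda>0$.
>
> For $t=0,\dots,T-1$, draw $u_t\sim\mu$ independently and set $x_{t+1}=x_t-\eta\,g(x_t,u_t)$.
>
> **Output:** $x_\tau$, with $\tau$ uniform on $\{0,\dots,T-1\}$.

## 2 Warm-up: Drift along the Minimizers

Since $g(x,u)=g(x,-u)$, symmetrizing $\mu$ does not change the algorithm. We assume throughout that $\mu$ is symmetric and $d\ge2$. Write
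$$
g(x,u)=uu^\top\nabla f(x)+\zeta(x,u).
$$
The error $\zeta$ is linear in $f$ and vanishes for quadratic $f$.

**Example 1.** Let $a,v$ be orthonormal, and let $f(x)=y^2+\sin y-y$ with $y=a^\top x$. This function is convex and constant along $v$. Yet
$$
v^\top\mathbb E\,g(x,u)=m(\lambda)\cos y,\qquad\text{where}\quad m(k):=\frac{\mathbb E[\sin(ku_a)\,u_v]}{k}. \tag{2}
$$
For Rademacher directions in the plane, with $a=(2,1)/\sqrt5$ and $v=(-1,2)/\sqrt5$, we get $m(\lambda)=-2\sin^3(\lambda/\sqrt5)/(\sqrt5\lambda)$.

The iterates thus feel a force of order $\lambda^2$ along a line of equally flat minimizers. The force toward flat minima has the same order, so decreasing $\lambda$ does not help. Only rotation invariance removes the effect completely.

**Proposition 1.** *We have $m(k)=0$ for all $k>0$ and all orthonormal $a,v$ if and only if $\mu$ is rotation invariant.*

The proof is in Appendix A. If the fourth moments are rotation invariant, the $\lambda^2$ term of $m(\lambda)$ vanishes. However, a function with bounded fourth derivative can still contain a ripple $\lambda^4\sin(ky/\lambda)$. When $m(k)\ne0$, the ripple exerts a force of order $\lambda^3$. A trace gap of $\epsilon$ exerts a force of order $\lambda^2\epsilon$. This suggests that one needs $\lambda\lesssim\epsilon$ and $T\gtrsim\epsilon^{-3}$, which we prove next.

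## 3 Tight Complexity for Finding Flat Minima

**Definition 1 (Flat Minima [21]).** A flat minimum of $f$ is a minimizer $x^*$ of $\Delta f$ over $\mathcal X^*=\arg\min f$. The errors of a run are
$$
\mathcal E_1=\mathbb E f(x_\tau)-f(x^*),\qquad \mathcal E_2=\mathbb E\,\Delta f(x_\tau)-\Delta f(x^*).
$$

**Assumption 1 (Instances).** The function $f$ is convex, and $\nabla f$, $\nabla^2f$, $\nabla^3f$ are $1$-Lipschitz. Some flat minimum satisfies $\|x_0-x^*\|\le1$.

This gives $0\le\Delta f\le d$, so a trace error of $d$ is trivial.

**Assumption 2 (Directions).** $\mathbb E[uu^\top]=I_d$ and $\mathbb E\|u\|^8<\infty$.

Both assumptions are in force from now on.

**Definition 2 (Complexity and Floor).** Parameters $(\eta,\lambda,T)$ *attain* $(\epsilon_1,\epsilon_2)$ if $\mathcal E_1\le\epsilon_1$ and $\mathcal E_2\le\epsilon_2$ on every instance. Let $T_\mu(\epsilon_1,\epsilon_2)$ be the least $T$ for which some $\eta,\lambda$ do so, and $\infty$ if there is none. The *floor* of $\mu$ is
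$$
\epsilon^*_\mu=\inf\{\epsilon_2>0:\ T_\mu(\epsilon_1,\epsilon_2)<\infty\text{ for all }\epsilon_1>0\}.
$$

Let $\nu\ge d$ and $\nu_-\ge1$ be the largest and smallest eigenvalues of $\mathbb E[\|u\|^2uu^\top]$. They are equal for all the laws in Section 4. Put $\kappa=\mathbb E\|u\|^4/(d(d+2))$, and define the *anisotropy*
$$
\mathsf A=\max\big\{\mathbb E\big[M[u]^3u_v\big]:\ \|v\|=1,\ \|M\|\le1,\ M[v,\cdot,\cdot]=0\big\}.
$$
It measures the largest force along $v$ that a cubic independent of $u_v$ can produce.

### 3.1 Complexity Analysis

The analysis in [21] compares the iterates with a minimizer of the regularized loss, whose distance from $x_0$ depends on $\lambda$. We compare them with a gradient descent path started at $x^*$. This also accommodates a bias that is not a gradient.

**Lemma 1.** *Let $w$ be a symmetric random vector with $\mathbb E[ww^\top]=\kappa I_d$, and let $\phi(x)=\mathbb Ef(x+\lambda w)$. Suppose that at every point*
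$$
\|\mathbb Eg-\nabla\phi\|\le b,\qquad\|\nabla\phi-\nabla f\|\le\sigma,\qquad\mathbb E\|\zeta\|^2\le\nu\sigma^2.
$$
*If $\eta=1/(6\nu)$, $T\ge2$ and $\eta T\max\{b,\sigma^2\}\le1$, then*
$$
\mathcal E_1+\frac{\kappa\lambda^2}{2}\mathcal E_2\le\frac{53}{\eta T}+\frac{\lambda^4}{12}\mathbb E\|w\|^4. \tag{3}
$$

The anisotropy controls the whole leading bias, with no loss in the dimension.

**Lemma 2.** *For every symmetric 3-tensor $M$,*
$$
\big\|\mathbb E[M[u]^3u]-3\kappa\operatorname{tr}M\big\|\le169\,\mathsf A\|M\|.
$$
*Moreover, $\nu\le(d+2)\kappa+28\mathsf A$, and $\mathsf A=0$ if and only if $\mathbb E[u_a^4]$ is the same for all unit vectors $a$.*

The ripple of Section 2 limits the smoothing parameter, however long the method runs.

**Lemma 3.** *Suppose that $\mu$ is not rotation invariant and that $(\eta,\lambda,T)$ attains $(\epsilon_1,\epsilon_2)$ with $\epsilon_1<1/2$. Then $\epsilon_1\ge c_\mu\ell^3$ and $\epsilon_2\ge c_\mu\ell$, where $\ell=\min\{\lambda,1\}$.*

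These lemmas are proved in Appendix B.2. They lead to the following two theorems, proved in Appendix B.3.

**Theorem 1 (Trichotomy).** *Fix $\mu$. For all sufficiently small $\epsilon>0$,*
$$
T_\mu(\epsilon,\epsilon)=\begin{cases}\Theta_\mu(\epsilon^{-2})&\text{if $\mu$ is rotation invariant},\\ \Theta_\mu(\epsilon^{-3})&\text{if $\mu$ is not rotation invariant and }\mathsf A=0,\\ \infty&\text{if }\mathsf A>0.\end{cases}
$$

**Theorem 2 (Floor).** *Let $\Phi=d\min\{1,\mathsf A/\nu\}$.*

*(a) We have $c\,(\nu_-/\nu)\,\Phi\le\epsilon_\mu^*\le C\,\Phi$.*

*(b) If $\mathsf A>0$, there are a unit vector $v$ and a function $f$ as in Assumption 1 with the following properties. Its minimizers form the segment $[-v,v]$. On this segment, $\Delta f$ is smallest at $0$ and largest at $\pm v$, with $\Delta f(v)-\Delta f(0)\ge c\,\Phi$. For every $\eta\le2/\nu$ and every $x_0\in[-v,v]$, including $x_0=0$,*
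$$
\lim_{\lambda\to0}\ \limsup_{t\to\infty}\ \mathbb E\|x_t-v\|^2=0.
$$

For Gaussian directions we also determine the dependence on $d$. The proof is in Appendix B.4.

**Theorem 3 (Gaussian Directions).** *Let $\mu=\mathcal N(0,I_d)$ and $d\ge3$. For $\epsilon_1\le c$ and $\epsilon_2\le cd$,*
$$
T_\mu(\epsilon_1,\epsilon_2)=\Theta\Big(\frac{d^3}{\epsilon_2^2}+\frac{d^2}{\epsilon_1\epsilon_2}\Big).
$$
*For any $K\ge1$, the lower bound also holds for all predetermined sequences $0<\eta_t\le K/(d+2)$ and $\lambda_t>0$, and all predetermined laws of $\tau$ on $\{0,\dots,T\}$. The constants, including $c$, then depend only on $K$.*

Substituting the tolerances gives the following.

**Corollary 1.** *In the range of Theorem 3, $T_\mu(\epsilon/d^2,\epsilon)=\Theta(d^4/\epsilon^2)$. For every $\epsilon_1\ge\epsilon/d$ in that range, $T_\mu(\epsilon_1,\epsilon)=\Theta(d^3/\epsilon^2)$.*

**Remark 1.** The bound of [21] involves the distance from $x_0$ to a minimizer of $f+\frac{\lambda^2}2\Delta f$. On the hard instances for Theorem 3, this distance is $O(1)$ for every $\lambda$. Their bound is therefore also tight in their own parametrization.

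**Remark 2.** The constants in Theorem 1 depend on $\mu$. For a fine discretization of the Gaussian, the slower behavior may begin only at very small $\epsilon$. The constants in Theorems 2 and 3 do not depend on $\mu$ or $d$.

## 4 Common Search Directions

We now evaluate the theorems for specific laws, with $d\ge3$. The calculations are in Appendix C.

| Direction law | $T_\mu(\epsilon,\epsilon)$ as $\epsilon\to0$ | Floor $\epsilon_\mu^*$ |
|---|---|---|
| Gaussian, or uniform on a sphere | $\Theta_\mu(\epsilon^{-2})$ | $0$ |
| I.i.d. entries $-\sqrt3,0,\sqrt3$ with probabilities $\frac16,\frac23,\frac16$ | $\Theta_\mu(\epsilon^{-3})$ | $0$ |
| I.i.d. symmetric entries with $\mathbb Eu_i^4=m_4\ne3$ | $\infty$ | $\Theta(\min\{d,\lvert m_4-3\rvert\sqrt d\})$ |
| Rademacher (SPSA) | $\infty$ | $\Theta(\sqrt d)$ |
| Gaussian entries kept independently with probability $\varrho\le\frac12$, rescaled | $\infty$ | $\Theta(\min\{d,\sqrt d/\varrho\})$ |
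| Random coordinate $\pm\sqrt d\,e_i$ | $\infty$ | $\Theta(d)$ |
| $UV^\top/\sqrt j$ for standard Gaussian $U,V\in\mathbb R^{N\times j}$, $d=N^2$, $j\le\sqrt N/4$ | $\infty$ | $\Theta(d)$ |

Rademacher directions retain a partial preference for flatness, since their floor is a $d^{-1/2}$ fraction of the trivial error. Coordinate, very sparse and very low-rank directions improve on the trivial error by at most a constant factor in the worst case.

## 5 Conclusion

The two-point method has the flat-minimum rate of [21] exactly when its directions are rotation invariant. For Gaussian directions, that rate is tight for the stated tolerances. Our bounds are worst-case statements about Algorithm 1 and, in Theorem 3, its scheduled versions. They do not cover momentum or adaptive parameters, and they do not say how large the drift is in practical training.

## A Missing Proofs from Section 2

*Proof of Proposition 1.* The characteristic function of $\mu$ is $\hat\mu(\xi)=\mathbb E\cos(\xi^\top u)$. Its derivative at $ka$ in the direction $v$ is $-k\,m(k)$. Spheres are connected for $d\ge2$, so all these derivatives vanish exactly when $\hat\mu$ is radial. This is equivalent to rotation invariance. ∎

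## B Missing Proofs from Section 3

For convex $f$ with $L$-Lipschitz gradient, [14, Theorem 2.1.5] gives
$$
\langle\nabla f(x),x-z\rangle\ge f(x)-f(z)+\tfrac1{2L}\|\nabla f(x)-\nabla f(z)\|^2. \tag{4}
$$
Adding (4) to its version with $x,z$ exchanged gives cocoercivity: $\|\nabla f(x)-\nabla f(z)\|^2\le L\langle\nabla f(x)-\nabla f(z),x-z\rangle$.

If $\nabla^2f$ and $\nabla^3f$ have Lipschitz constants $L_2$ and $L_3$, Taylor's theorem gives
$$
\|\zeta\|\le\frac{L_2\lambda^2}6\|u\|^4,\qquad\Big\|\zeta-\frac{\lambda^2}6\nabla^3f(x)[u]^3u\Big\|\le\frac{L_3\lambda^3}{24}\|u\|^5. \tag{5}
$$
We also use $\mathbb E\|uu^\top z\|^2\le\nu\|z\|^2$ throughout. We write $S=\sum_{t<T}\eta_t$, and $x^+$ for the iterate that follows $x$.

### B.1 Supporting Lemmas

**Lemma 4 (Smoothing).** *(a) If $\mu$ is rotation invariant, then $\mathbb Eg=\nabla\phi$ with $\phi(x)=\mathbb Ef(x+\lambda w)$. Here $w$ is symmetric, its law depends only on $\mu$, and it satisfies $\mathbb E[ww^\top]=\kappa I_d$ and $\mathbb E\|w\|^4<\infty$.*

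*(b) If $\mu$ is Gaussian, one can take $w\sim\mu$, and $\kappa=1$, $\nu=d+2$. Every odd $C^1$ function $h$ whose gradient grows at most polynomially satisfies $\mathbb E[h(u)^2\|u\|^2]\le2\nu\,\mathbb E\|\nabla h(u)\|^2$. For convex $f$ with $L$-Lipschitz gradient,*
$$
\mathbb E\|g(x,u)-g(z,u)\|^2\le2\nu L\,\langle\nabla\phi(x)-\nabla\phi(z),x-z\rangle. \tag{6}
$$

*Proof.* (a) Condition on $\|u\|=r$. By the divergence theorem, as in [8], the mean of $g$ is $(r^2/d)\nabla\mathbb Ef(x+\lambda w_r)$, where $w_r$ is uniform in the ball of radius $r$. Let $w=w_r$, with $r$ drawn from the law of $\|u\|$ reweighted by $r^2/d$. The covariance formula follows from $\mathbb E[w_rw_r^\top]=r^2I_d/(d+2)$.

(b) Gaussian integration by parts gives the first claim. It also gives
$$
\mathbb E[h^2\|u\|^2]=d\,\mathbb Eh^2+2\mathbb E[h\,u^\top\nabla h]\le d\,\mathbb Eh^2+\tfrac12\mathbb E[h^2\|u\|^2]+2\mathbb E\|\nabla h\|^2.
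$$
Since $h$ has mean zero, the Gaussian Poincaré inequality gives $\mathbb Eh^2\le\mathbb E\|\nabla h\|^2$. This proves the second claim.

For (6), write $g(x,u)-g(z,u)=h(u)u$. The function $h$ is odd, and its gradient is the average of $\nabla f(x\pm\lambda u)-\nabla f(z\pm\lambda u)$ over the two signs. Apply Jensen's inequality and cocoercivity. ∎

**The building block.** Fix smooth even functions $p,W:\mathbb R\to\mathbb R$ as follows.

- The function $p\le0$ is nondecreasing on $[0,\infty)$. It equals $p(0)+s^2/2$ for $|s|\le2$ and vanishes for $|s|\ge3$.
- The function $W\ge0$ is convex and vanishes exactly on $[-1,1]$. For $|s|\ge2$, it has $W''=\bar w:=1+\sup|p''|$.

For $y\in\mathbb R^n$ and $0<r\le1$, define
$$
\chi(y)=1-\exp(-\|y\|^2/2),\qquad Q_r(s,y)=r^2\big(p(s)\chi(y/r)+W(s)\big).
$$

**Lemma 5.** *With $C_0=4\sup p'^2+\sup|p|$, the following hold.*

1. $\nabla^2Q_r[(\xi_s,\xi_y)]^2\ge\frac12r^2\chi(y/r)\xi_s^2-C_0\|\xi_y\|^2$.
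2. $r^2W(s)-\frac{C_0}2\|y\|^2\le Q_r\le r^2W(s)$.
3. $\Delta Q_r\ge np(0)+\frac n2\min\{s^2,1\}$, *with equality if $y=0$ and $|s|\le1$.*
4. $\|\nabla^kQ_r\|\le Cr^{2-k}$ *for $k=2,3,4$.*
5. *The function $P_r=Q_r-\frac12r^2\bar ws^2$ satisfies $\|\nabla P_r\|\le Cr$ and $|\partial_sP_r|\le Cr^2$.*

*Proof.* Direct differentiation gives
$$
0\le\chi\le\min\{1,\|y\|^2/2\},\qquad\|\nabla\chi\|^2\le2\chi,\qquad\|\nabla^2\chi\|\le1,\qquad\Delta\chi\le n=\Delta\chi(0).
$$
Restricting to lines shows that the first four derivatives of $\chi$ are bounded by absolute constants. By construction, $p''\chi+W''\ge\chi$.

The Hessian form in item 1 is thus at least
$$
r^2\chi\xi_s^2-2r|p'|\sqrt{2\chi}\,|\xi_s|\|\xi_y\|-|p|\|\xi_y\|^2,
$$
and Young's inequality finishes that item. Since $p\le0$, we have $\Delta Q_r\ge p\,(\Delta\chi)(y/r)\ge np(s)$, which gives item 3. The other items follow from the bounds on $\chi$ and the product rule. ∎

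**The hard functions.** Fix a unit vector $v$. Write $x=sv+y$ with $y\perp v$, and let $n=d-1$. Put $\alpha_0=1/(8C_0)\le1/8$ and consider
$$
f(x)=\tfrac12\|y\|^2+R(y)+\alpha Q_r(s,y),\qquad0<\alpha\le\min\{\alpha_0,r^2\}. \tag{7}
$$
Here $R$, $\nabla R$ and $\nabla^2R$ vanish at $0$, and $\|\nabla^kR\|\le1/4$ for $k=2,3,4$. By Lemma 5, $f$ is convex and $\frac12$-strongly convex in $y$, and
$$
\tfrac14\|y\|^2\le f-\alpha r^2W(s)\le\|y\|^2,\qquad\Delta f(x)-\Delta f(0)\ge\tfrac{\alpha n}2\min\{s^2,1\}+\Delta R(y). \tag{8}
$$
Thus $\mathcal X^*=[-v,v]$. The last inequality is an equality on $\mathcal X^*$, so $0$ is the only flat minimum. We combine (8) with $\min\{s^2,1\}\ge1-2(1-s)_+$.

**Rescaling.** Let $L\ge1$ be an absolute constant that bounds the derivatives of orders $2,3,4$ of every hard function in this appendix. Call stepsizes *short* if $\eta_t\le1/(8L\nu)$.

Suppose that $\eta_t\le K/\nu$ with $K\ge1$. The function $f/(8KL)$ has the smoothness required by Assumption 1. Running on it is the same as running on $f$ with the short stepsizes $\eta_t/(8KL)$. It therefore suffices to analyze the hard functions under short stepsizes, with both tolerances multiplied by $8KL$.

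This covers every constant stepsize that attains some $\epsilon_1<1/2$. Indeed, on $\frac12\|x\|^2$ we have $\mathbb E\|x^+\|^2\ge(1-2\eta+\eta^2\nu_-)\|x\|^2$. Starting from a unit vector forces $\eta<2/\nu_-$, so we may take $K=2\nu/\nu_-$.

The next two lemmas describe the iterates under a weak force and under a persistent force.

**Lemma 6 (Weak Force).** *Let $f$ be as in (7) with $R=0$. Use short stepsizes and $x_0=v$. Suppose that at every step and every point,*
$$
|v^\top\mathbb E\zeta|\le b,\qquad\|\mathbb E\zeta\|^2\le b,\qquad\mathbb E\|\zeta\|^2\le\nu b.
$$
*If $bS\le1/100$, then $\mathbb E\Delta f(x_t)-\Delta f(0)\ge\alpha n/4$ for all $t\le T$.*

*Proof.* By (4), (8) and the hypotheses,
$$
\begin{aligned}
-2\langle\nabla f(x),x-v\rangle&\le-\tfrac12\|y\|^2-\tfrac1L\|\nabla f(x)\|^2,\\
-2\langle\mathbb E\zeta,x-v\rangle&\le2b|s-1|+2\sqrt b\|y\|\le b\|x-v\|^2+\tfrac12\|y\|^2+3b,\\
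\eta_t\mathbb E\|g\|^2&\le\tfrac1L\|\nabla f(x)\|^2+b.
\end{aligned}
$$
Hence $\delta_t=\mathbb E\|x_t-v\|^2$ satisfies $1+\delta_{t+1}\le(1+4\eta_tb)(1+\delta_t)$. It follows that $\delta_t\le\exp(0.04)-1<1/16$. So $\mathbb E(1-s_t)_+\le1/4$, and (8) gives the claim. ∎

**Lemma 7 (Persistent Force).** *Let $f$ be as in (7) with $r=1$. Let $\eta$ be short, $x_0\in\mathcal X^*$, and*
$$
x_{t+1}=x_t-\eta\big(u_tu_t^\top\nabla f(x_t)+\zeta(x_t,u_t)\big).
$$
*Here $\zeta$ is any measurable map such that, for some $0<b\le\alpha$, some $J\ge1$ and all $x$,*
$$
\mathbb E\|\zeta\|^2\le J^2b^2,\qquad v^\top\mathbb E\zeta\le-b+J\sqrt b\,\|y\|.
$$
*Then $U(x)=(1-s)_+^2+f(x)$ satisfies $\mathbb EU(x_t)\le(1-c\eta b)^tU(x_0)+CJ^4b$ for all $t$.*

*Proof.* Let $G=\|\nabla f(x)\|$. Strong convexity in $y$ gives $\|y\|\le2G$. Since $\partial_sf=\alpha p'\chi+\alpha W'$ and $\chi\le\|y\|$, we also have $\alpha|W'|\le CG$. Moreover, $|s|\le2+|W'|$ and $W\le|s||W'|$. With (8) and $b\le\alpha$, these bounds give
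$$
bf(x)\le C(G^2+b^2). \tag{9}
$$
Smoothness gives
$$
\mathbb Ef(x^+)\le f(x)-\eta G^2+\eta GJb+L\eta^2(\nu G^2+J^2b^2)\le f(x)-\tfrac\eta4G^2+2\eta J^2b^2. \tag{10}
$$

Let $z=(1-s)_+$. The function $(1-s)_+^2$ has a $2$-Lipschitz derivative, so
$$
\mathbb E(1-s^+)_+^2\le z^2+2\eta z\big(\alpha p'\chi+\alpha W'-b+J\sqrt b\|y\|\big)+\eta(G^2+J^2b^2).
$$
We bound the middle term in three parts.

- Since $p'$ has compact support, $z\alpha p'\chi\le C\|y\|^2$.
- When $z>0$, we have $W'\le0$ and $z\le3(1+|W'|)$. Hence $z(\alpha W'-b)\le-bz^2/3$.
- By Young's inequality, $zJ\sqrt b\|y\|\le bz^2/6+\frac32J^2\|y\|^2$.

Thus, for an absolute constant $C_1\ge1$,
$$
\mathbb E(1-s^+)_+^2\le(1-\eta b/3)z^2+C_1\eta J^2(G^2+b^2).
$$
Put $\Lambda=8C_1J^2$ and $V=(1-s)_+^2+\Lambda f$. Add $\Lambda$ times (10) and then use (9):
$$
\mathbb EV(x^+)\le V(x)-\tfrac{\eta b}3z^2-\tfrac{\eta\Lambda}8G^2+C\eta J^4b^2\le(1-c\eta b)V(x)+C\eta J^4b^2.
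$$
Iterate, and note that $U\le V$ and $U(x_0)=V(x_0)$. ∎

### B.2 Proofs of Lemmas 1, 2 and 3

*Proof of Lemma 1.* The function $\phi$ is convex with a $1$-Lipschitz gradient. Let $z_0=x^*$, $z_{t+1}=z_t-\eta\nabla\phi(z_t)$ and $G_t=\|\nabla\phi(z_t)\|$. The gradient step is nonexpansive, so $G_t$ is nonincreasing and $G_t\le G_0\le\sigma$. The descent inequality gives $\phi(z_t)\le\phi(x^*)-\frac\eta2\sum_{j<t}G_j^2$.

Put
$$
\delta_t=\mathbb E\|x_t-z_t\|^2,\qquad D_t=\mathbb E\langle\nabla\phi(x_t)-\nabla\phi(z_t),x_t-z_t\rangle\ge0.
$$
Since $\|\nabla f(x_t)\|\le\|\nabla\phi(x_t)-\nabla\phi(z_t)\|+2\sigma$, cocoercivity gives
$$
\mathbb E\|g(x_t,u_t)-\nabla\phi(z_t)\|^2\le3\nu\,\mathbb E\|\nabla f(x_t)\|^2+3\nu\sigma^2+3\sigma^2\le6\nu D_t+30\nu\sigma^2.
$$
Therefore
$$
\delta_{t+1}\le\delta_t-\eta D_t+2\eta b\sqrt{\delta_t}+5\eta\sigma^2\le\delta_t-\eta D_t+\frac{\delta_t+6}T.
$$
As $\delta_0\le1$, we get $\delta_t+6\le7\exp(1)<20$ for $t\le T$, and then $\eta\sum_{t<T}D_t\le21$.

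Convexity gives $\mathbb E\phi(x_t)-\phi(z_t)\le D_t+4G_t$. Because $G_t$ is nonincreasing, Chebyshev's sum inequality gives
$$
\sum_{t<T}\sum_{j<t}G_j^2=\sum_{t<T}(T-1-t)G_t^2\ge\frac T4\sum_{t<T}G_t^2.
$$
Combining these bounds,
$$
\mathbb E\phi(x_\tau)-\phi(x^*)\le\frac{21}S+\frac1T\sum_{t<T}\Big(4G_t-\frac S8G_t^2\Big)\le\frac{53}S.
$$
Finally, Taylor's theorem gives $|\phi-f-\frac{\kappa\lambda^2}2\Delta f|\le\lambda^4\mathbb E\|w\|^4/24$. Applying this at $x_\tau$ and $x^*$ proves (3). ∎

*Proof of Lemma 2.* For a quartic form $q$, let $\mathcal L(q)=\mathbb E_\mu q-\kappa\,\mathbb E_{\mathcal N(0,I_d)}q$. Then $\mathcal L(\|u\|^4)=0$. If $v$ is a unit vector and $M[v,\cdot,\cdot]=0$, the Gaussian mean of $u_vM[u]^3$ vanishes. Hence
$$
|\mathcal L(u_vM[u]^3)|\le\mathsf A\|M\|. \tag{11}
$$

The even function $h(a)=\mathcal L(u_a^4)$ has mean zero on the unit sphere. By (11), its tangential derivatives are at most $4\mathsf A$. Every point is within angle $\pi/2$ of a zero of $h$, so $|h|\le2\pi\mathsf A$. Banach's theorem extends this bound to $\mathcal L$ of any product of four unit linear forms.

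In particular, $\mathsf A=0$ implies that $\mathbb Eu_a^4$ is constant. Conversely, if it is constant, then $h=0$. Polarization then gives $\mathcal L=0$, and so $\mathsf A=0$.

For a symmetric matrix $B$ with $\|B\|\le1$, define the matrix $X_B=\mathcal L((u^\top Bu)uu^\top)$. Let $v,a$ be orthonormal and $\Pi=I-vv^\top$. We can write
$$
u^\top Bu=(\Pi u)^\top B(\Pi u)+u_v\,z^\top u,\qquad\|z\|\le2.
$$
Multiply by $u_vu_a$. Applying (11) to the first term and the product bound to the second gives $|v^\top X_Ba|\le(1+4\pi)\mathsf A\le14\mathsf A$. Now let $v,a$ be the normalized sum and difference of the extreme eigenvectors of $X_B$. This shows that its eigenvalues lie in an interval of length $28\mathsf A$.

Since $\operatorname{tr}X_I=0$, we obtain $\|X_I\|\le28\mathsf A$, which gives the bound on $\nu$. Next, $|\operatorname{tr}X_B|=|\operatorname{tr}(X_IB)|\le28\mathsf Ad$, so $\|X_B\|\le56\mathsf A$.

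Finally, for $\|M\|\le1$ we have $M[u]^3=M[\Pi u]^3+u_v\,u^\top Bu$ with $\|B\|\le3$. Thus $|\mathcal L(u_vM[u]^3)|\le(1+3\cdot56)\mathsf A$ for every unit vector $v$. The Gaussian mean of $M[u]^3u$ is $3\operatorname{tr}M$, which completes the proof. ∎

*Proof of Lemma 3.* By Proposition 1, fix $k,a,v$ with $m(k)\ne0$. By (5) and items 4 and 5 of Lemma 5, the error $\zeta^Q$ of the function $Q_1$ satisfies
$$
\|\zeta^Q\|\le C\min\{\lambda^2\|u\|^4,\|u\|^2\}.
$$
Hence $(\mathbb E\|\zeta^Q\|^2)^{1/2}\le H\ell^2$ for a constant $H$ depending only on $\mu$.

Let $\theta>0$ be a small constant depending only on $\mu$, and set
$$
\alpha=\theta\ell,\qquad b=\alpha\ell^2,\qquad\omega=\frac k\lambda,\qquad B=-\frac{H+2}{m(k)},\qquad R(y)=\frac{Bb}\omega\big(\sin(\omega a^\top y)-\omega a^\top y\big).
$$
Since $\omega\ell\le k$, we have $\|\nabla^jR\|\le\theta|B|k^{j-1}$ for $j=2,3,4$. So $R$ is admissible in (7) when $\theta$ is small. We also have $|\Delta R(y)|\le\alpha|B|k^2\|y\|$.

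Let $f$ be (7) with $r=1$. Run the method with a short stepsize from $x_0=v$ on
$$
\tilde f=f+\tfrac b8\psi(s),\qquad\psi(s)=\sqrt{1+s^2}-1.
$$
This function is convex, and its only minimizer is $0$. Write its estimator as $uu^\top\nabla f+\zeta$. Then
$$
\zeta=\alpha\zeta^Q+Bb\cos(\omega a^\top y)\Big(\frac{\sin(ku_a)}k-u_a\Big)u+\tfrac b8g^\psi,
$$
where $g^\psi$ is the estimator of $\psi$. As $\psi$ is $1$-Lipschitz, $\|g^\psi\|\le\|u\|^2$ and $|v^\top\mathbb Eg^\psi|\le1$. Thus $\mathbb E\|\zeta\|^2\le C_\mu b^2$, and
$$
v^\top\mathbb E\zeta\le(H+1)b-(H+2)b\cos(\omega a^\top y)\le-b+(H+2)k\sqrt b\,\|y\|.
$$
The last step uses $1-\cos z\le|z|$ and $\sqrt b\,\omega\le k$.

Lemma 7 therefore applies with $J$ independent of $\theta$ and $\lambda$. It gives $\mathbb EU(x_t)\le C_\mu\theta$ for all $t$. For small $\theta$, it follows that
$$
\mathbb E(1-s_t)_+\le\tfrac18,\qquad|B|k^2\,\mathbb E\|y_t\|\le\tfrac18.
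$$
By Jensen's inequality, $\mathbb E\tilde f(x_t)\ge\frac b8\psi(7/8)$. By (8) and $0\le\psi''\le1$,
$$
\mathbb E\Delta\tilde f(x_t)-\Delta\tilde f(0)\ge\tfrac{3\alpha n}8-\tfrac\alpha8-\tfrac b8\ge\tfrac\alpha8.
$$
Rescaling proves both claims. ∎

### B.3 Proofs of Theorems 1 and 2

*Upper bounds.* Take $\sigma=C_\mu\lambda^2$. This satisfies the two conditions on $\sigma$ in Lemma 1, by (5) and the Taylor bound $\|\nabla\phi-\nabla f\|\le\kappa d\lambda^2/2$. For small $\lambda$, choose $T\ge2$ with $\eta T\max\{b,\sigma^2\}\in[\frac12,1]$. We read both errors from (3), using $\mathcal E_1\ge0$ and $\mathcal E_2\ge-d$.

If $\mu$ is rotation invariant, Lemma 4 allows $b=0$. Then $T=O_\mu(\lambda^{-4})$ and both errors are at most $C_\mu\lambda^2$. Hence $T_\mu(\epsilon,\epsilon)=O_\mu(\epsilon^{-2})$.

For general $\mu$, take $w\sim\mathcal N(0,\kappa I_d)$. Then $\nabla\phi=\nabla f+\frac{\kappa\lambda^2}2\nabla\Delta f+O_\mu(\lambda^3)$. By (5) and Lemma 2, we may take $b=29\mathsf A\lambda^2+C_\mu\lambda^3$. This gives
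$$
T=O_\mu(\lambda^{-3}),\qquad\mathcal E_1\le C_\mu\lambda^2,\qquad\mathcal E_2\le C\mathsf A/\kappa+C_\mu\lambda.
$$
For $\mathsf A=0$, we conclude that $T_\mu(\epsilon,\epsilon)=O_\mu(\epsilon^{-3})$.

Letting $\lambda\to0$ also shows that $\epsilon^*_\mu\le\min\{d,C\mathsf A/\kappa\}$. If $\mathsf A\le\nu/56$, Lemma 2 gives $\kappa\ge\nu/(4d)$, so $\mathsf A/\kappa\le4\Phi$. Otherwise $d\le56\Phi$. In both cases $\epsilon^*_\mu\le C\Phi$.

*Lower bound in Theorem 2(a), and Theorem 2(b).* Assume $\mathsf A>0$. Choose $v,M$ admissible in the definition of $\mathsf A$, with $\mathbb E[M[u]^3u_v]=-\mathsf A$. Use (7) with
$$
r=1,\qquad R(y)=\theta M[y]^3\exp(-\|y\|^2/2),\qquad\alpha=c_1\min\{1,\mathsf A/\nu\}.
$$
By the product rule, $R$ is admissible for a small absolute constant $\theta$. On the line $y=0$,
$$
\nabla^3f(sv)[u]^3=6\theta M[u]^3+3\alpha p'(s)u_v\|u-u_vv\|^2+\alpha W'''(s)u_v^3.
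$$
So, for a small absolute constant $c_1$,
$$
\mathbb E\big[\nabla^3f(sv)[u]^3u_v\big]\le-6\theta\mathsf A+C\alpha\nu\le-3\theta\mathsf A.
$$
By (5) and the Lipschitz continuity of $\nabla^3f$,
$$
v^\top\mathbb E\zeta\le-\tfrac12\theta\mathsf A\lambda^2+C_\mu\lambda^2\|y\|+C_\mu\lambda^3,\qquad\mathbb E\|\zeta\|^2\le C_\mu\lambda^4.
$$
For small $\lambda$, Lemma 7 applies with $b=\theta\mathsf A\lambda^2/4$ and $J$ independent of $\lambda$. It gives
$$
\mathbb EU(x_t)\le(1-c\eta b)^tU(x_0)+C_\mu\lambda^2. \tag{12}
$$
The function $U$ is continuous, vanishes only at $v$, and grows quadratically. Hence, for every $\delta>0$, there is $C_{\delta,\mu}$ with $\|x-v\|^2\le\delta+C_{\delta,\mu}U(x)$. Since $\Delta f(v)-\Delta f(0)=\alpha n/2\ge c\Phi$, rescaling with $K=2$ proves (b).

For (a), consider parameters that attain $(\epsilon_1,\epsilon_2)$, and let $\epsilon_1\to0$. Lemma 3 forces $\lambda\to0$. Start from $x_0=v$. Then (12) shows that $\mathbb E\|x_t-v\|^2\to0$, uniformly in $t$ and in the short stepsize. As $\Delta f$ is Lipschitz, the trace error tends to $\alpha n/2$. Rescaling with $K=2\nu/\nu_-$ gives $\epsilon_2\ge c(\nu_-/\nu)\Phi$.

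*Lower bounds in Theorem 1.* If $\mathsf A>0$, then $\epsilon^*_\mu>0$. By monotonicity in the tolerances, $T_\mu(\epsilon,\epsilon)=\infty$ for small $\epsilon$.

In the other two cases, use (7) with $R=0$ and $\alpha=C_\mu\epsilon$, where $C_\mu$ is chosen so that $\alpha n/4$ exceeds the rescaled tolerance. Lemma 6 then forces $T\ge S>1/(100b)$ for any $b$ that satisfies its hypotheses.

If $\mu$ is rotation invariant, take $r=\sqrt\alpha$. The function $f$ differs from $\alpha P_r$ by a quadratic, so Lemma 4 gives
$$
\mathbb E\zeta=\alpha\big(\mathbb E\nabla P_r(x+\lambda w)-\nabla P_r(x)\big).
$$
By item 5 of Lemma 5, for every $\lambda$,
$$
|v^\top\mathbb E\zeta|\le C\alpha^2,\qquad\|\mathbb E\zeta\|^2\le C\alpha^3,\qquad\zeta=h(u)u\ \text{ with $h$ odd and $C\alpha^{3/2}$-Lipschitz}. \tag{13}
$$
We may therefore take $b=C_\mu\alpha^2$, which gives $T=\Omega_\mu(\epsilon^{-2})$.

If $\mu$ is not rotation invariant, Lemma 3 forces $\lambda\le C_\mu\epsilon$. Take $r=1$, so that $\|\nabla^3f\|\le C\alpha$. By (5), $\mathbb E\|\zeta\|^2\le C_\mu\alpha^2\lambda^4$. We may therefore take $b=C_\mu\alpha\lambda^2$, which gives $T=\Omega_\mu(\epsilon^{-3})$. ∎

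### B.4 Proof of Theorem 3

*Upper bound.* Write $\zeta=h(u)u$. The function $h$ is odd, and
$$
\|\nabla h(u)\|=\big\|\tfrac12\nabla f(x+\lambda u)+\tfrac12\nabla f(x-\lambda u)-\nabla f(x)\big\|\le\tfrac12\lambda^2\|u\|^2.
$$
Lemma 4 gives $\mathbb E\|\zeta\|^2\le\nu\lambda^4d^2$. So we may take $b=0$ and $\sigma=\lambda^2d$ in Lemma 1. Choose
$$
\eta=\frac1{6(d+2)},\qquad\lambda^2=\frac1{500}\min\Big\{\frac{\epsilon_1}d,\frac{\epsilon_2}{d^2}\Big\},\qquad T=\Big\lceil\frac{212}{\eta\lambda^2\epsilon_2}\Big\rceil.
$$
Then $\eta T\sigma^2\le1$, and the right side of (3) is at most $\lambda^2\epsilon_2/2$. Hence $\mathcal E_2\le\epsilon_2$ and $\mathcal E_1\le\lambda^2(\epsilon_2+d)/2\le\epsilon_1$.

For the lower bound, rescale so that the stepsizes are short, and let $\epsilon_1,\epsilon_2$ denote the rescaled tolerances. Since $T\ge dS$, it suffices to prove that $S\ge cd^2/\epsilon_2^2$ and $S\ge cd/(\epsilon_1\epsilon_2)$.

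*First term.* Use (7) with $R=0$, $\alpha=8\epsilon_2/(d-1)$ and $r=\sqrt\alpha$. By (13) and Lemma 4(b), the hypotheses of Lemma 6 hold with $b=C\alpha^2$ for every $\lambda_t$. Hence $S\ge c/\alpha^2$.

*Second term.* We run the same schedule on two functions. The first forces the smoothing to be weak shortly before the output. The second shows that such a schedule must be long.

Write $x=(s_1,s_2,y)$ with $y\in\mathbb R^n$ and $n=d-2$. Let $\alpha=\alpha_0$, and for $0<\rho\le1$ define
$$
f_\rho(x)=\tfrac12\|y\|^2+\alpha Q_1(s_1,y)+\alpha\rho^2Q_1(s_2,y).
$$
By Lemma 5, $f_\rho\ge\frac14\|y\|^2+\alpha W(s_1)+\alpha\rho^2W(s_2)$, with equality at $y=0$. Let $\phi_\rho$ be its Gaussian smoothing. A Gaussian integral gives
$$
\mathbb E\chi(y+\lambda u_y)\ge\mathbb E\chi(\lambda u_y)=1-(1+\lambda^2)^{-n/2}=:\gamma\ge c\min\{1,\lambda^2\},
$$
where $u_y$ is the $y$-part of $u$. By item 1 of Lemma 5, $f_\rho$ is convex and
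$$
\nabla^2\phi_\rho[\xi]^2\ge\tfrac34\|\xi_y\|^2+\tfrac{\alpha\gamma}2(\xi_1^2+\rho^2\xi_2^2). \tag{14}
$$
Since $f_\rho$ is even, its estimator $g_\rho$ vanishes at $x=0$. So (6) gives
$$
\mathbb E\|g_\rho(x,u)\|^2\le2\nu L\langle\nabla\phi_\rho(x),x\rangle. \tag{15}
$$
Consequently, for a quadratic $\psi$, a short step on $f_\rho+\psi$ satisfies
$$
\mathbb E\|x^+\|^2\le\|x\|^2-\eta_t\langle\nabla\phi_\rho(x),x\rangle-2\eta_t\langle\nabla\psi(x),x\rangle+\tfrac{\eta_t}4\|\nabla\psi(x)\|^2. \tag{16}
$$

Fix $0<\beta\le1/2$. Let $\gamma_t$ be the value of $\gamma$ at $\lambda_t$, and let $k_t=\alpha\gamma_t/8$. Define deterministic numbers $q_t\in[0,1]$ by
$$
q_0=0,\qquad q_{t+1}=\big(1-\eta_t(k_t+\beta)\big)q_t+\eta_tk_t.
$$

**Step 1: the loss tolerance bounds $q_\tau$.** Run on $f^A=f_1+\frac\beta2\|x-e_1\|^2$, starting from its only minimizer $e_1$. We have $2\langle x-e_1,x\rangle=\|x-e_1\|^2+\|x\|^2-1$. Together with (14) and (16), this gives
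$$
\mathbb E\|x^+\|^2\le\big(1-\eta_t(k_t+\beta)\big)\|x\|^2+\eta_t\beta.
$$
By induction, $\mathbb E\|x_t\|^2\le1-q_t$, so $\mathbb E\|x_t-e_1\|\ge q_t/2$. Since $f^A\ge\frac\beta2\|x-e_1\|^2$ and $\min f^A=0$,
$$
\mathbb Eq_\tau\le\sqrt{8\epsilon_1/\beta}. \tag{17}
$$

**Step 2: on the second function, the iterates move slowly.** Let $\rho\le1/2$ and $l(x)=s_1+\rho s_2-\rho$, and set $f^B=f_\rho+\beta l^2$. Its minimizers are the points with $|s_2|\le1$ on the line $Z=\{y=0,\ l=0\}$.

On this segment, $\Delta f^B$ equals a constant plus $\frac{\alpha n\rho^2}2((1-s_2)^2+s_2^2)$. So the flat minimum $x^*$ has $s_2=1/2$. By item 3 of Lemma 5, for every $x$,
$$
\Delta f^B(x)-\Delta f^B(x^*)\ge\tfrac{\alpha n}2\big(\min\{s_1^2,1\}-\rho^2/2\big). \tag{18}
$$

Start at $x_0=\rho e_1\in Z$, which is within distance $1$ of $x^*$. For $\psi=\beta l^2$, we have
$$
\langle\nabla\psi,x\rangle=2\beta l(l+\rho)\ge\beta(l^2-\rho^2),\qquad\|\nabla\psi\|^2\le5\beta^2l^2.
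$$
Thus (16) gives $\mathbb E\|x^+\|^2\le\|x\|^2+2\eta_t\beta\rho^2$. It follows that $\|x_t\|^2+2\beta\rho^2\sum_{j=t}^{T-1}\eta_j$ is a nonnegative supermartingale.

Let $E_t$ be the event that $\|x_j\|\le1/20$ for all $j\le t$. The maximal inequality gives
$$
\mathbb P(E_T^c)\le400\rho^2(1+2\beta S). \tag{19}
$$

**Step 3: $q_t$ controls the distance to $Z$.** Suppose $\|x\|\le1/20$. Let $z$ be the projection of $x$ onto $Z$, and let $\xi=x-z$. Then $\|z-x_0\|\le1$, so $|z_2|\le1$ and $|z_1|\le2\rho$. The gradient of $\beta l^2$ vanishes at $z$, so the estimator of $f^B$ there is $g_\rho(z,u)$.

By symmetry in $y$,
$$
\nabla\phi_\rho(z)=\alpha\big(h(z_1),\rho^2h(z_2),0\big),\qquad h(s)=\gamma\,\mathbb Ep'(s+\lambda u_1)+\mathbb EW'(s+\lambda u_1).
$$
For $|s|\le1$ we have $W''(s)=W'''(s)=0$, so $0\le W''(s+\delta)\le C\min\{1,\delta^2\}$. Hence $|h'|\le C\gamma$ on $[-1,1]$. Using $h(0)=0$ and (15), we obtain
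$$
\|\nabla\phi_\rho(z)\|\le Ck_t\rho,\qquad\mathbb E\|g_\rho(z,u)\|^2\le C\nu k_t\rho^2.
$$

Let $\phi^B$ be the smoothing of $f^B$, and let $D=\langle\nabla\phi^B(x)-\nabla\phi^B(z),\xi\rangle$. The vector $(\xi_1,\xi_2)$ is parallel to $(1,\rho)$. So (14) and the Hessian of $\beta l^2$ give $D\ge(2k_t+\beta)\|\xi\|^2$. By (6) and Young's inequality,
$$
\begin{aligned}
\mathbb E\|x^+-z\|^2&\le\|\xi\|^2-2\eta_tD+C\eta_tk_t\rho\|\xi\|+4\eta_t^2\nu LD+C\eta_t^2\nu k_t\rho^2\\
&\le\big(1-\eta_t(k_t+\beta)\big)\|\xi\|^2+C\rho^2\eta_tk_t.
\end{aligned}
$$
The events $E_t$ decrease and $x_0\in Z$. Comparison with the recursion for $q_t$ therefore gives
$$
\mathbb E\big[\operatorname{dist}(x_t,Z)^2\mathbf 1_{E_t}\big]\le C\rho^2q_t. \tag{20}
$$

**Step 4: conclusion.** Consider the event that $E_T$ holds and $\operatorname{dist}(x_\tau,Z)\le\rho/40$. On it, the output has $s_1=\rho-\rho s_2+l\ge0.9\rho$. By (17), (19), (20) and Markov's inequality, the event fails with probability at most
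$$
400\rho^2+800\rho^2\beta S+C\sqrt{\epsilon_1/\beta}. \tag{21}
$$
Take $\rho^2=20\epsilon_2/(\alpha n)$, and let $\beta$ be a large absolute multiple of $\epsilon_1$. In the stated range of tolerances these choices are admissible, and the first and last terms of (21) are each at most $1/40$.

Suppose the middle term were at most $1/20$. Then the event would have probability at least $0.9$, and (18) would give
$$
\mathcal E_2\ge\tfrac{\alpha n\rho^2}2(0.9^3-0.5)\ge2\epsilon_2,
$$
a contradiction. Hence $S\ge c/(\rho^2\beta)\ge cd/(\epsilon_1\epsilon_2)$. ∎

*Proof of Remark 1.* For each of the three hard functions above, $0$ minimizes $\Delta f$ over $\mathbb R^d$, by item 3 of Lemma 5. Every minimizer of $f+\frac{\lambda^2}2\Delta f$ therefore lies in $\{f\le f(0)\}$. By (8) and the lower bound on $f_\rho$, this set lies in a ball of absolute radius. ∎

## C Missing Proofs from Section 4

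**Independent entries and coordinates.** For any $v,M$ admissible in the definition of $\mathsf A$, we have $|\sum_iM_{iii}v_i|\le\sqrt d$. This order is attained. Take $v=\mathbf 1/\sqrt d$ and $M[u]^3=\sum_i(\Pi u)_i^3$, where $\Pi=I-vv^\top$. Then $\|M\|\le1$ and $M_{iii}=(d-1)(d-2)/d^2\ge2/9$.

For i.i.d. symmetric entries and admissible $v,M$,
$$
\mathbb E[M[u]^3u_v]=(m_4-3)\sum_iM_{iii}v_i,\qquad\nu=\nu_-=d+m_4-1.
$$
Hence $\mathsf A=\Theta(|m_4-3|\sqrt d)$ and $\Phi=\Theta(\min\{d,|m_4-3|\sqrt d\})$. The three-point, Rademacher and sparse laws have $m_4=3$, $1$ and $3/\varrho$, respectively. The three-point law has finite support, so it is not rotation invariant.

For random coordinates, $\mathbb E[M[u]^3u_v]=d\sum_iM_{iii}v_i$ and $\nu=\nu_-=d$. Hence $\Phi=\Theta(d)$.

**Low rank.** Here $u$ is an $N\times N$ matrix whose law is invariant under left and right orthogonal multiplication. Every bilinear form with this invariance is a multiple of the Frobenius product. Thus $\nu=\nu_-=\mathbb E\|u\|_F^4/d$, and there is a constant $\vartheta$ with
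$$
\mathbb E\big[\langle uu^\top u,X\rangle\langle u,Y\rangle\big]=\vartheta\langle X,Y\rangle.
$$
Summing over an orthonormal basis and using $\operatorname{rank}u\le j$ gives $\vartheta d=\mathbb E\operatorname{tr}\big((uu^\top)^2\big)\ge\nu d/j$.

Take $M[u]^3=\operatorname{tr}(uu^\top u)$ and $v=I_N/\sqrt N$. Then $\|M\|\le1$ and $\mathbb E[M[u]^3u_v]=\vartheta\sqrt N\ge4\nu$. On the other hand, $3\kappa\|\operatorname{tr}M\|\le3\kappa d\le3\nu$. Lemma 2 now gives $\mathsf A\ge\nu/169$, so $\Phi=\Theta(d)$. ∎
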